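# A SHARP TEMPERATURE THRESHOLD FOR ALIGNING FREE MULTI-MODAL EMBEDDINGS WITH THE EMMUA LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Explicit Multi-Modal Uniformity and Alignment (EMMUA) loss has been recommended over the CLIP loss because its gradient dynamics close the modality gap. We determine the temperatures at which this can be guaranteed for freely optimized unit embeddings in dimension $d$. Fix the product $\lambda\tau$ of the alignment weight and the temperature. If $\Gamma>\sqrt8$, $d$ is large and $\tau\ge\Gamma/\sqrt{d\log d}$, then gradient flow from almost every initialization converges to an *exactly* aligned embedding, for any number of pairs. The constant $\sqrt8$ is optimal: for every smaller $\Gamma$ and infinitely many $d$, we construct a local minimum at $\tau=\Gamma/\sqrt{d\log d}$ in which two true pairs are antipodal. Below a second temperature, of order $1/d$, there are local minima with gap norm close to $1$ and average retrieval margin close to $-1$. This order is also optimal. A non-asymptotic form of our guarantee covers the setting $d=512$, $\tau=0.07$, $\lambda=1/(1.2\tau)$.

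## 1 INTRODUCTION

Models trained with the CLIP loss (Radford et al., 2021) tend to place images and texts in different regions of the sphere (Liang et al., 2022). This *modality gap* makes retrieval sensitive to noise (Chowers et al., 2026). Anonymous (2026) attributes the problem to optimization and recommends EMMUA, a loss due to Yin et al. (2026) that attracts true pairs and repels points only within each modality. For $N\le d+1$ pairs its global minimum is the aligned regular simplex, which is also the optimally robust embedding (ORE).

The argument for EMMUA concerns where training ends. The available theorem, however, shows only that the gradient shrinks the gap while certain structural conditions hold. It does not identify the limit of training, and the roles of $\lambda$ and $\tau$ are left open. Can the conditions be removed, and for which hyperparameters?

In this paper we answer this question for free embeddings trained by gradient flow, with $\lambda\tau$ held fixed. We find two temperature scales.

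- **Exact alignment.** For large $d$ and $\tau\ge(\sqrt8+\eta)/\sqrt{d\log d}$, with any fixed $\eta>0$, every local minimum has $x_i=y_i$ for all $i$, however large $N$ is (Theorem 3.4). At $\tau=(\sqrt8-\eta)/\sqrt{d\log d}$ this fails in infinitely many dimensions (Theorem 3.6).
- **A large gap.** For $\tau\le1$, every local minimum has squared gap norm $O(1/(\tau d))$ (Theorem 3.2). When $\tau d$ is a small constant, a local minimum can have gap norm close to $1$ (Theorem 3.7).

The first scale is set by *hubs*, points that receive a large total softmax weight from the rest of their modality. At this scale, holding a true pair apart requires a hub of weight $d^{1/2+o(1)}$. A hub can itself remain in place only if its weight is at most about $\exp(4/(\tau^2d))$. The two quantities meet at $\tau=\sqrt{8/(d\log d)}$.

## 2 RELATED WORKS

Wang & Isola (2020) separated contrastive learning into alignment and uniformity. Yin et al. (2026) applied uniformity within each modality and justified the resulting loss through a divergence between the modalities. The closest work to ours is Anonymous (2026), whose results we recall in Section 3.2.

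Global minima of related losses have been studied for $N\le d+1$ (Lu & Steinerberger, 2022) and beyond (Jiang et al., 2024; Alcala et al., 2026). Yaras et al. (2022) exclude spurious local minima for normalized cross-entropy when the dimension exceeds the number of classes. Our alignment guarantee concerns local minima and has no restriction on $N$.

Several of our tools are borrowed. Averaging a Hessian over tangent directions comes from synchronization and low-rank optimization (Mei et al., 2017; Markdahl et al., 2018; McRae & Boumal, 2024; Criscitiello et al., 2024). The last of these also builds spurious optima from repeated points, for attractive interactions on the circle. Our treatment of rank-deficient embeddings follows Journée et al. (2010). Splitting a Hessian into stress and stiffness is standard in rigidity theory (Connelly & Whiteley, 1996). The bilinear forms in our main construction are of the type introduced by Kerdock (1972) and Delsarte & Goethals (1975). Their connection to mutually unbiased bases is developed by Calderbank et al. (1997).

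## 3 THEORY

### 3.1 Preliminaries

Throughout, $d\ge3$, $N\ge2$ and $\lambda,\tau>0$, and logarithms are natural. An embedding consists of unit vectors $X=(x_i)_{i\le N}$ and $Y=(y_i)_{i\le N}$ in $\mathbb R^d$. The loss is

$$\mathcal L=\frac1N\sum_{i}\Big[\lambda|x_i-y_i|^2+\tfrac12\log\sum_{j\ne i}e^{-|x_i-x_j|^2/\tau}+\tfrac12\log\sum_{j\ne i}e^{-|y_i-y_j|^2/\tau}\Big].\tag{1}$$

The gap is $g=\frac1N\sum_i(x_i-y_i)$, and the margin of query $i$ is $\langle x_i,y_i\rangle-\max_{j\ne i}\langle x_i,y_j\rangle$. An embedding is *aligned* if $X=Y$. Gradients and Hessians are taken on the product of spheres.

**Definition 3.1.** An embedding is **stable** if the gradient of $\mathcal L$ vanishes and its Hessian is positive semidefinite. It is a **nondegenerate local minimum** if, in addition, the kernel of the Hessian consists only of simultaneous infinitesimal rotations of $X$ and $Y$.

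Every local minimum is stable. By the Morse–Bott lemma, a nondegenerate local minimum is strict up to rotation, and gradient flow started near it converges to a rotated copy.

### 3.2 Known Results on the EMMUA Loss

For $N\le d+1$, Anonymous (2026, Theorems 3.3 and 3.5) shows that the aligned regular simplex both maximizes the average margin and minimizes (1). Theorem 3.6 of that paper states that gradient descent shrinks the gap under any of three conditions: narrow cones, an orthogonal gap, or doubly stochastic softmax matrices. Its proof uses the unconstrained gradient of a slightly modified loss. We work with (1) itself, on the sphere, and assume none of these conditions.

### 3.3 Stable Embeddings are Aligned Above a Threshold

Our bounds depend on two combinations of the hyperparameters:

$$\Lambda=\frac{\lambda\tau^2(2d-3)}{\tau+2.4},\qquad b=\frac4{\tau^2(d-1)}.$$

**Theorem 3.2.** *Every stable embedding satisfies $|g|^2\le\frac1N\sum_i|x_i-y_i|^2\le4/\Lambda$.*

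The proof (Section A.2) shows that misalignment requires a hub. Excluding hubs gives exact alignment (proofs in Section A.3).

**Theorem 3.3.** *Let $\nu_0=2\Lambda-1$. If $\nu_0>0$ and*

$$\nu_0(\log\nu_0-b)>6/\tau+b,\tag{2}$$

*then for every $N$, every stable embedding is aligned.*

For the values $d=512$, $\tau=0.07$ and $\lambda=1/(1.2\tau)$ reported by Anonymous (2026), we have $\nu_0>47$ and $b<1.6$. The left side of (2) exceeds $105$ and the right side is below $88$. The theorem therefore applies, as it does in all larger dimensions with the same $\tau$ and $\lambda$.

**Theorem 3.4.** *Fix $\kappa>0$ and $\Gamma>\sqrt8$. For all sufficiently large $d$, all $\tau\ge\Gamma/\sqrt{d\log d}$, $\lambda=\kappa/\tau$ and all $N$, every stable embedding is aligned.*

**Corollary 3.5.** *Under the hypotheses of Theorem 3.3 or 3.4, gradient flow on (1) converges to an aligned embedding from almost every initialization. If also $N\le d+1$, the limit is the aligned regular simplex, that is, the ORE.*

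The corollary, proved in Section A.4, applies with probability one to narrow cones obtained by normalizing Gaussian samples.

### 3.4 The Threshold Cannot be Lowered

**Theorem 3.6.** *Fix $\kappa>0$ and $0<\Gamma<\sqrt8$. For infinitely many $d$ there is an $N\le d^2$ such that, with $\tau=\Gamma/\sqrt{d\log d}$ and $\lambda=\kappa/\tau$, the loss (1) has a nondegenerate local minimum in which two pairs satisfy $x_i=-y_i$.*

*Proof Sketch.* We build many mutually unbiased bases and a direction $p$. A fraction $\Theta(1/\log d)$ of the basis vectors have inner product $\pm\Theta(\sqrt{\log d/d})$ with $p$, and the rest are orthogonal to it. Points placed at $\pm p$ become hubs, and their neighbors confine them equally in every direction. A small change of latitude turns this arrangement into an exact equilibrium. We use it for both modalities and exchange the two hubs in one of them. The confinement grows polynomially with $d$, so it overcomes the alignment term. The full proof is in Section A.5. □

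### 3.5 The Modality Gap Returns at Low Temperature

For fixed $\lambda\tau$ and large $d$, Theorem 3.2 permits a gap of constant size only when $\tau=O(1/d)$. Such a gap does occur (proof in Section A.6).

**Theorem 3.7.** *For every $\kappa>0$ and $\eta\in(0,1)$ there is a $c>0$ with the following property. For all $d\ge3$, $\tau\le c/d$ and $\lambda=\kappa/\tau$, and for some $N=O(d/\eta)$, the loss (1) has a nondegenerate local minimum with $|g|\ge1-\eta$ and average margin at most $-1+\eta$.*

## 4 LIMITATIONS AND EXTENSIONS

We treat free embeddings, one-to-one pairs, a fixed temperature and full-batch gradient flow. Encoders and minibatches are outside the analysis. For $N>d+1$ we prove alignment, but not optimality of the margin.

Our counterexamples attract open sets of initializations, but we do not show that a typical initialization reaches them. The example in Theorem 3.6 uses a sparse sequence of dimensions, and its modality means coincide, so it limits the exact alignment of pairs rather than the size of $g$. The largest stable gap between the two temperature scales remains open.

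## 5 DISCUSSION

For free embeddings, the optimization claim made for EMMUA holds in a strong form at its reported hyperparameters: almost every trajectory ends exactly aligned, for any number of pairs. The guarantee does depend on the temperature. Multiplying the usual choice $\lambda\approx1/\tau$ by a constant changes neither the asymptotic threshold for exact alignment nor the order of the temperature at which a large gap can be stable.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. No experiments or machine verification were performed.

## A THEOREM PROOFS

### A.1 Gradient and Hessian

Put $\beta=2/\tau$ and $\kappa=\lambda\tau$, so that $\Lambda=\kappa(2d-3)/(1+6\beta/5)$ and $b=\beta^2/(d-1)$. Define

$$t_{ij}=\langle x_i,x_j\rangle,\quad Z_i=\sum_{j\ne i}e^{\beta t_{ij}},\quad Q_{ij}=\frac{e^{\beta t_{ij}}}{Z_i}\ \ (j\neq i),\quad Q_{ii}=0,\quad W=Q+Q^T.$$

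The weight received by point $h$ is $n_h=\sum_jQ_{jh}$, so $\sum_hn_h=N$. Primes denote the same quantities for $Y$. Write $c_i=\langle x_i,y_i\rangle$ and $D_i=y_i-x_i$.

We study the rescaled loss

$$F=N\tau\mathcal L+2N=S(X)+S(Y)+\kappa\sum_i|D_i|^2,\qquad S(X)=\frac1\beta\sum_i\log Z_i.$$

The gradient of $S$ at $x_i$ is $G_i=\sum_jW_{ij}(x_j-t_{ij}x_i)$. Stationarity of $F$ in $X$ means

$$G_i=2\kappa(y_i-c_ix_i).\tag{3}$$

For any family of vectors $A=(A_i)$, let $\xi_{ij}=\langle A_i,x_j\rangle+\langle A_j,x_i\rangle$ and

$$P_X(A)=\sum_{i,j}Q_{ij}\big[2\langle A_i,A_j\rangle-t_{ij}(|A_i|^2+|A_j|^2)\big],\qquad V_X(A)=\sum_i\operatorname{Var}_{j\sim Q_{i\cdot}}(\xi_{ij}).$$

Differentiating twice along great circles shows that the Hessian of $S$ is $H_X=P_X+\beta V_X$. The Hessian of $F$ on tangent vectors $(A,B)$ is

$$H_X(A)+H_Y(B)+2\kappa\sum_i\big[c_i(|A_i|^2+|B_i|^2)-2\langle A_i,B_i\rangle\big].\tag{4}$$

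Finally, $S$ is convex in the Gram matrix. If $\tilde X=X+E$ also consists of unit vectors, then $\langle E_i,x_i\rangle=-|E_i|^2/2$, and so

$$S(\tilde X)-S(X)\ge\sum_{i,j}Q_{ij}(\tilde t_{ij}-t_{ij})=\tfrac12P_X(E)+\sum_i\langle E_i,G_i\rangle.\tag{5}$$

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *A stable embedding satisfies*

$$4\Lambda\sum_i|D_i|^2\le\sum_i(2+n_i+n_i')|D_i|^2\tag{6}$$

*and, for every $h$,*

$$\sum_j(W_{hj}t_{hj}+W'_{hj}t'_{hj})\le\frac b\beta(2+n_h+n_h').\tag{7}$$

*If $N<d$, it is aligned.*

*Proof.* By (3), $\langle D_i,G_i\rangle=2\kappa(1-c_i^2)=\kappa(1+c_i)|D_i|^2$. Apply (5) from $X$ to $Y$ and from $Y$ to $X$, and add the results:

$$P_X(D)+P_Y(D)\le-4\kappa\sum_i(1+c_i)|D_i|^2.\tag{8}$$

Let $E_i\in\mathbb R^d$ be arbitrary and let $\Xi$ be a standard Gaussian $d\times d$ matrix. Take $A_i$ and $B_i$ to be the projections of $\Xi E_i$ onto $x_i^\perp$ and $y_i^\perp$. Then

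$$\mathbb E\langle A_i,A_j\rangle=(d-2+t_{ij}^2)\langle E_i,E_j\rangle,\qquad\mathbb E\langle A_i,B_i\rangle=(d-2+c_i^2)|E_i|^2,$$

$$\mathbb E\,\xi_{ij}^2=(1-t_{ij}^2)\big(|E_i|^2+|E_j|^2-2t_{ij}\langle E_i,E_j\rangle\big).$$

Average (4) and bound each variance by its second moment. This gives

$$4\kappa\sum_i(1-c_i)(d-2-c_i)|E_i|^2\le(d-1)\big(P_X(E)+P_Y(E)\big)+I_X+I_Y,\tag{9}$$

where

$$I_X=\sum_{i,j}Q_{ij}(1-t_{ij}^2)\big[\beta(|E_i|^2+|E_j|^2)-2(1+\beta t_{ij})\langle E_i,E_j\rangle\big].$$

The left side of (9) is nonnegative because $d\ge3$. Taking $E$ supported on the single index $h$ proves (7).

Next take $E=D$. Since $(1-t^2)(1+|t|)\le32/27<6/5$, we have $I_X\le(1+6\beta/5)\sum_i(1+n_i)|D_i|^2$. Substituting (8) into (9) proves (6), because

$$(d-1)(1+c)+(1-c)(d-2-c)=2d-3+c^2.$$

Suppose finally that $N<d$. By (3), each $y_i$ lies in the span of $X$, so some unit vector $w$ is orthogonal to both modalities. Test (4) with $A_i=B_i=a_iw$, for which the variances vanish. Letting $(a_i)$ run through the coordinates of $D$ and summing gives $P_X(D)+P_Y(D)\ge4\kappa\sum_i(1-c_i)|D_i|^2$. Together with (8), this forces $D=0$. □

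Since $|D_i|^2\le4$, the right side of (6) is at most $16N$. Theorem 3.2 follows, its first inequality being Jensen's. □

### A.3 Proofs of Theorems 3.3 and 3.4

The next lemma says that a hub must be close to the points that give it weight. It holds for every configuration and does not involve $N$.

**Lemma A.2.** *Let $J$ be a nonempty set of indices not containing $h$, and let $n=\sum_{j\in J}Q_{jh}$. Then*

$$\sum_{j\in J}Q_{jh}t_{jh}\ge\frac{n\log n}\beta-2\max_{j\in J}Q_{jh}.$$

*Proof.* Let $\pi_j=Q_{jh}/n$ for $j\in J$, and let $\mathcal H$ be the entropy of $\pi$. For $j\in J$, apply Jensen's inequality to $Z_j$, putting weight $\pi_k$ on each $k\in J\setminus\{j\}$ and weight $\pi_j$ on $h$. Since $t_{jh}\ge t_{jj}-2$,

$$\log Z_j\ge\mathcal H+\beta\sum_{k\in J}\pi_kt_{jk}-2\beta\pi_j.$$

Now average the identity $\beta t_{jh}=\log n+\log\pi_j+\log Z_j$ against $\pi$. The entropies cancel, leaving

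$$\beta\sum_j\pi_jt_{jh}\ge\log n+\beta\Big|\sum_j\pi_jx_j\Big|^2-2\beta\sum_j\pi_j^2.$$

Multiply by $n/\beta$ and use $n\sum_j\pi_j^2\le\max_{j\in J}Q_{jh}$. □

#### A.3.1 Proof of Theorem 3.3

In (7), use Lemma A.2 with all $j\neq h$, together with $\sum_jQ_{hj}t_{hj}\ge-1$, in both modalities. By convexity of $n\log n$, the number $\nu=(n_h+n_h')/2$ satisfies

$$\nu(\log\nu-b)\le3\beta+b.$$

The left side is increasing wherever it is positive, so (2) implies $\nu<\nu_0$. Thus $2+n_h+n_h'<4\Lambda$ for every $h$, and (6) gives $D=0$. □

#### A.3.2 Proof of Theorem 3.4

Let $\ell=\log d$ and $\gamma=4/\Gamma^2<1/2$, so that $\beta^2\le\gamma d\ell$. If $\beta\le\sqrt d$, then $b\le3/2$ and $\nu_0=\Omega(\sqrt d)$, and (2) holds for large $d$. Lemma A.1 covers $N<d$. We may therefore assume

$$\sqrt d\le\beta\le\sqrt{\gamma d\ell},\qquad N\ge d.$$

Fix $\gamma<\gamma_1<\gamma_2<1/2$. All constants $C$ and all $o(1)$ terms below are uniform in $N$, $\beta$ and the indices.

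**Step 1: both modalities are nearly centered.** Let $\bar t_i=\sum_jQ_{ij}t_{ij}$, and let $\mu$ be the mean of $X$. A softmax average is at least the uniform average, so

$$\bar t_i\ge\frac{N\langle x_i,\mu\rangle-1}{N-1},\qquad\frac1N\sum_i\bar t_i\ge\frac{N|\mu|^2-1}{N-1}.$$

Summing (7) over $h$ gives $\frac1N\sum_i(\bar t_i+\bar t_i')\le2b/\beta=o(1)$. Hence $|\mu|=o(1)$, $\frac1N\sum_i\bar t_i=o(1)$, and every $\bar t_i\ge-o(1)$. The same holds for $Y$.

**Step 2: small normalizers have bounded total effect.** Put $z_j=(\gamma_2\ell-\log Z_j)_+/\beta$. We claim that $\sum_jz_j\le3$.

Let $r$ be the number of positive $z_j$. If $r\le1$, the claim follows from $\log Z_j\ge-\beta$. Otherwise, the off-diagonal inner products of these $r$ points sum to at least $-r$. By Jensen's inequality, their values $\log Z_j$ sum to at least $r\log(r-1)-\beta r/(r-1)$. Therefore

$$\sum_jz_j\le\frac r\beta\log\frac{d^{\gamma_2}}{r-1}+2\le\frac{2d^{\gamma_2}}\beta+2\le3.$$

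The numbers $v_h=\sum_j(Q_{jh}z_j+Q'_{jh}z_j')$ consequently sum to at most $6$.

**Step 3: the total misalignment is bounded.** Fix $h$. If $Q_{jh}>1/\ell$, then

$$\beta t_{jh}=\log Q_{jh}+\log Z_j\ge\gamma_1\ell-\beta z_j.$$

To the remaining indices apply Lemma A.2, with the inequality $n\log n\ge\gamma_1\ell n-d^{\gamma_1}$. Adding the two bounds,

$$\sum_jQ_{jh}t_{jh}\ge\frac{\gamma_1\ell}\beta n_h-\sum_jQ_{jh}z_j-o(1).$$

Insert this and $\bar t_h\ge-o(1)$ into (7), for both modalities. Since $b\le(\gamma+o(1))\ell$,

$$\frac\ell\beta(2+n_h+n_h')\le Cv_h+o(1).\tag{10}$$

Also $1/\Lambda\le C\beta/d\le C\ell/\beta$. Thus (6), after absorbing the $o(1)$ term, gives

$$\sum_h|D_h|^2\le C\sum_hv_h|D_h|^2\le C.\tag{11}$$

**Step 4: there are no small normalizers.** Let $\omega_i=\sum_jW_{ij}(1-t_{ij})$. By (10), $0\le\omega_i\le C\sqrt d$, and by Step 1, $\sum_i\omega_i=(2-o(1))N$. Summing (3) over $i$ and using (11) yields

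$$\Big|\sum_i\omega_ix_i\Big|=2\kappa\Big|\sum_i(y_i-c_ix_i)\Big|\le2\kappa\sum_i|D_i|\le C\sqrt N.$$

For each $j$ we therefore have $\sum_{i\ne j}\omega_it_{ij}\ge-C\sqrt N$ and $\sum_{i\ne j}\omega_i\ge N$. Jensen's inequality now gives

$$C\sqrt d\,Z_j\ge\sum_{i\ne j}\omega_ie^{\beta t_{ij}}\ge Ne^{-C\beta/\sqrt N}\ge d\,e^{-C\sqrt\ell}.$$

So $Z_j>d^{\gamma_2}$ for large $d$, and likewise $Z_j'>d^{\gamma_2}$. Every $v_h$ vanishes, and the first inequality of (11) gives $D=0$. □

### A.4 Proof of Corollary 3.5

We use the following standard fact. The gradient flow of a real-analytic function on a product of spheres converges to a critical point, and for almost every initialization the Hessian at the limit is positive semidefinite. It combines the Łojasiewicz and center-stable manifold theorems; see Criscitiello et al. (2024, Section 1). This proves the first claim.

Now let $X=Y$ be stable and $N\le d+1$. View $X$ as an $N\times d$ matrix and set $\Omega=W-\operatorname{diag}(\sum_jW_{ij}t_{ij})$. Then $\Omega X=0$ and $P_X(E)=\operatorname{tr}(E^T\Omega E)$.

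We claim that $\Omega\succeq0$. If $X$ has rank below $d$, this follows by testing (4) with $A_i=B_i=a_iw$, where $w$ is orthogonal to all $x_i$. Otherwise $\operatorname{rank}\Omega\le N-d\le1$. The off-diagonal entries of $\Omega$ are positive and $N\ge3$, so $\Omega=vv^T$ for some vector $v$.

By (5), $X$ is a global minimizer of $S$. Jensen's inequality gives

$$S(X)\ge\frac{N\log(N-1)}\beta+\frac{|\sum_ix_i|^2-N}{N-1},$$

with equality only if each row $(t_{ij})_{j\ne i}$ is constant. The global minimizers are therefore exactly the configurations with $t_{ij}=-1/(N-1)$ for all $i\ne j$. □

### A.5 Proof of Theorem 3.6

#### A.5.1 The Bases

**Lemma A.3.** *Let $q$ be a power of two, $r\ge3$ odd, $d=q^{r+1}$ and $K=(d-1)/(q^2-1)$. There are a unit vector $p$ and $K$ orthonormal bases of $\mathbb R^d$ with the following properties.*

1. *Vectors from different bases have inner product $\pm1/\sqrt d$.*
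2. *In each basis, $d/q^2$ vectors have inner product $\pm q/\sqrt d$ with $p$, and the others are orthogonal to $p$.*
3. *If $\Pi_a$ projects onto the span of these $d/q^2$ vectors of basis $a$, then $\sum_a\Pi_a=q^{-2}\big((K-1)I+d\,pp^T\big)$.*

*Proof.* Let $\mathcal V=\mathbb F_{q^r}\times\mathbb F_q$, and let $\operatorname{Tr}$ be the trace from $\mathbb F_{q^r}$ to $\mathbb F_q$. For $a\in\mathbb F_{q^r}$, define the $\mathbb F_q$-bilinear forms

$$\Phi_a((x,s),(y,t))=\operatorname{Tr}(a^2xy)+\operatorname{Tr}(ax)\operatorname{Tr}(ay)+s\operatorname{Tr}(ay)+t\operatorname{Tr}(ax),$$

$$\Psi((x,s),(y,t))=\operatorname{Tr}(x^qy+xy^q).$$

They are alternating because the characteristic is two.

For $a\ne c$, the form $\Phi_a+\Phi_c$ is nondegenerate. Indeed, a vector $(x,s)$ in its radical satisfies $\operatorname{Tr}((a+c)x)=0$ and $(a+c)x=\operatorname{Tr}(ax)+s\in\mathbb F_q$. Since $r$ is odd, the trace is the identity on $\mathbb F_q$. Hence $x=0$, and then $s=0$.

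The radical $\mathcal R_a$ of $\Phi_a+\Psi$ is given by $\operatorname{Tr}(ax)=0$ and $a^2x+x^q+x^{1/q}=sa$. For fixed $s$, the $q$-th power of the second equation has degree $q^2$ in $x$, so $\dim\mathcal R_a\le3$. An alternating form has even rank and $\dim\mathcal V$ is even, so $\dim\mathcal R_a\in\{0,2\}$.

For $v\ne0$, the $q^r$ functionals $\Phi_a(v,\cdot)$ are distinct, so they are all the functionals that vanish at $v$. Exactly one of them equals $\Psi(v,\cdot)$. Thus every nonzero vector lies in exactly one $\mathcal R_a$, and exactly $K$ radicals are nontrivial. Keep those $K$ values of $a$.

Choose a quadratic form $f_a:\mathcal V\to\mathbb F_2$ whose polar form is the absolute trace of $\Phi_a+\Psi$. Taking the absolute trace does not change radicals. In $\mathbb R^{\mathcal V}$, let $p$ be the constant function $d^{-1/2}$. Let basis $a$ consist of the functions $d^{-1/2}(-1)^{f_a+\chi}$, where $\chi$ runs over the $\mathbb F_2$-linear functionals.

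For a quadratic form $f$ whose polar form has radical $\mathcal R$, expanding the square shows that $\big(\sum_v(-1)^{f(v)+\chi(v)}\big)^2$ equals $d|\mathcal R|$ if $\chi=f$ on $\mathcal R$, and is zero otherwise. This proves properties 1 and 2.

The $d/q^2$ vectors in property 2 are invariant under translation by $\mathcal R_a$, so they span all such functions. Hence $\Pi_a$ is the average of the $q^2$ translations by $\mathcal R_a$. Summing over $a$ counts the identity $K$ times and every other translation once. All translations together sum to $d\,pp^T$, which proves property 3. □

#### A.5.2 The Configuration

Write $\ell=\log d$ and $\gamma=4/\Gamma^2>1/2$, so $\beta=\sqrt{\gamma d\ell}$. Fix $\theta$ with $1/2<\theta<\min(\gamma,3/4)$. Let $q\to\infty$ through powers of two, and choose odd $r$ so that $\ell=(1+o(1))\gamma q^2/\theta^2$. With $\alpha=d^{-1/2}$, $\zeta_0=q\alpha$ and $\delta=d^{-3/4}$, we have

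$$\beta\zeta_0=(\theta+o(1))\ell,\qquad\zeta_0=(\theta/\gamma+o(1))\,\beta/d,\qquad\alpha=o(\beta/d).\tag{12}$$

Let $u_1,\dots,u_M$ be the basis vectors and their negatives, so $M=2Kd=d^{2-o(1)}$. Write $u_{ij}=\langle u_i,u_j\rangle$ and $u_{\bar\imath}=-u_i$. Define $\sigma_i\in\{0,\pm1\}$ by $\langle u_i,p\rangle=\sigma_i\zeta_0$. Exactly $M_+=Kd/q^2$ indices have $\sigma_i=1$.

For $|\zeta-\zeta_0|\le\delta$, define $X(\zeta)$ as follows. If $\sigma_i=0$, put $x_i=u_i$. Otherwise move $u_i$ along its meridian until $\langle x_i,p\rangle=\sigma_i\zeta$. Call these $M$ points the *body*, and add two *poles* $x_\pm=\pm p$. Thus $N=M+2\le d^2$.

In the rest of Section A.5, the indices $i,j$ range over the body, $\|A\|^2=\sum_i|A_i|^2$, and all estimates are uniform in $\zeta$.

A moved point has the form $x_i=(1+O(\delta\zeta_0))u_i+O(\delta)\sigma_ip$. Hence $|x_i-u_i|=O(\delta)$ and $\beta t_{ij}=\beta u_{ij}+O(\delta\ell)$. It follows that $Z_i=M\cosh(\beta\alpha)(1+O(\delta\ell))$, where $\cosh(\beta\alpha)=d^{o(1)}$.

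Define the positive semidefinite matrix

$$Q^0_{ij}=\frac{1+\vartheta u_{ij}/\alpha}M,\qquad\vartheta=\tanh(\beta\alpha).$$

Between different bases, $Q_{ij}=Q^0_{ij}(1+O(\delta\ell))$. Within a basis, both matrices have entries $O(1/M)$, except that $Q^0_{ii}$ and $Q^0_{i\bar\imath}$ are $O(\sqrt d/M)$. Consequently

$$\|Q-Q^0\|_{\rm op}=O(\delta\ell),\qquad\sum_{j\ne i,\bar\imath}(Q_{ij}-Q^0_{ij})^2=o(1/M),\tag{13}$$

where $Q$ is restricted to the body.

**Lemma A.4.** *The normalizer $Z_i$ depends only on $|\sigma_i|$. The gradient of $S$ at $X(\zeta)$ is a multiple of $\frac{d}{d\zeta}X(\zeta)$.*

*Proof.* Sum over the signed vectors of basis $c$ that have $\sigma_j=\sigma$. For $\sigma=\pm1$ we get $\sum u_j=\sigma p/\zeta_0$ and $\sum u_ju_j^T=\Pi_c$. For $\sigma=0$ we get $0$ and $2(I-\Pi_c)$. If $u_i$ belongs to basis $a$, Lemma A.3 gives

$$\sum_{c\ne a}\Pi_cu_i=\Big(\frac{K-1}{q^2}-|\sigma_i|\Big)u_i+\frac{d\zeta_0\sigma_i}{q^2}\,p.$$

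Between different bases $u_{ij}=\pm\alpha$, so any function of $u_{ij}$ is affine there. Within a basis, $u_{ij}=0$ unless $j\in\{i,\bar\imath\}$. Therefore, for any function $k$, the sum $\sum_{j\ne i}k(\sigma_i,\sigma_j,u_{ij})$ depends only on $\sigma_i$. Likewise $\sum_{j\ne i}k(\sigma_i,\sigma_j,u_{ij})x_j$ is a combination of $u_i$ and $p$ whose coefficients depend only on $\sigma_i$.

Apply this first to $e^{\beta t_{ij}}$ and then to $W_{ij}$, and add the pole terms. The configuration is centrally symmetric, so $Z_{\bar\imath}=Z_i$ and $G_{\bar\imath}=-G_i$. Hence $G_i=0$ when $\sigma_i=0$, and on all moved points $G_i$ is the same multiple of the velocity. At a pole, the weighted sum of the other points is parallel to $p$, so the gradient vanishes. □

Let $w$ be the common value of $Q_{i+}$ for $\sigma_i=1$. By (12),

$$w=d^{\theta-2+o(1)},\qquad n_0:=wM_+=d^{\theta+o(1)}.\tag{14}$$

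#### A.5.3 The Hessian

**Lemma A.5.** *There is a $c>0$ such that, for large $d$, every tangent vector $A$ at $X=X(\zeta)$ with $\sum_iA_ix_i^T$ symmetric satisfies*

$$H_X(A)\ge\frac{c\beta}d\Big(\|A\|^2+n_0|A_+|^2+n_0|A_-|^2\Big).$$

*Proof.* **The stress $P_X$.** By (13), $Q^0\succeq0$, and $t_{ij}\le2\alpha$ for $i\neq j$, the pairs within the body contribute at least $-O(\alpha)\|A\|^2$. The pair of poles contributes a nonnegative multiple of $|A_++A_-|^2$.

For the pole $p$ we have $W_{i+}\le2w$, $\sum_iW_{i+}\le n_0+3$ and $t_{i+}\le\zeta$. Its pairs with the body therefore contribute at least

$$-(n_0+3)\zeta|A_+|^2-2w\|A\|^2-2\sqrt{2w(n_0+3)}\,|A_+|\,\|A\|.$$

The same holds for $-p$. Since $\sqrt w=o(\beta/d)$, (12) gives

$$P_X(A)\ge-\frac\beta d\Big(o(1)\|A\|^2+(\theta/\gamma+o(1))\,n_0\sum_\pm|A_\pm|^2\Big).\tag{15}$$

**Second moments in the body.** Let $\tilde A_i$ be the projection of $A_i$ onto $u_i^\perp$. Set

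$$\tilde\xi_{ij}=\langle\tilde A_i,u_j\rangle+\langle\tilde A_j,u_i\rangle,\qquad T=\sum_i\tilde A_iu_i^T,\qquad U_i=u_iu_i^T-I/d.$$

Then $|\tilde A_i-A_i|=O(\delta)|A_i|$ and $\tilde\xi_{ii}=\tilde\xi_{i\bar\imath}=0$, and

$$\sum_{i,j}Q_{ij}(\xi_{ij}-\tilde\xi_{ij})^2=O(\delta^2)\|A\|^2=o(1/d)\|A\|^2.\tag{16}$$

By hypothesis, the skew part of $T$ has Frobenius norm $O(\delta\sqrt M)\|A\|$. Since $\sum_ju_ju_j^T=(M/d)I$, we have $\|T\|_F^2\le(M/d)\|A\|^2$ and

$$\frac{2-o(1)}d\|A\|^2\le\frac1M\sum_{i,j}\tilde\xi_{ij}^2=\frac2d\|\tilde A\|^2+\frac2M\operatorname{tr}(T^2)\le\frac4d\|A\|^2.\tag{17}$$

Next consider $\sum_{i,j}u_{ij}\tilde\xi_{ij}^2$. Its square terms cancel under $j\mapsto\bar\jmath$ and $i\mapsto\bar\imath$. Using $U_i\tilde A_i=-\tilde A_i/d$ in the cross term,

$$\tfrac12\sum_{i,j}u_{ij}\tilde\xi_{ij}^2=\sum_{i,j}\tilde A_i^TU_jU_i\tilde A_j-\frac1{d^2}\Big|\sum_i\tilde A_i\Big|^2.$$

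The first sum on the right is the inner product of the tensor $\sum_i\tilde A_i\otimes U_i$ with a copy whose indices are permuted. The Gram matrix $\langle U_i,U_j\rangle=u_{ij}^2-1/d$ vanishes between different bases, and its absolute row sums are at most $4$. So this sum is at most $4\|A\|^2$ in absolute value. The last term is at most $\|A\|^2$ in absolute value, as $M\le d^2$.

Now $1/(M\alpha)=o(1/d)$, and pairs from the same basis contribute at most $8\|A\|^2/M$ to $\sum Q^0_{ij}\tilde\xi_{ij}^2$. Combining these facts with (16) and (17),

$$\sum_{i,j}Q_{ij}\xi_{ij}^2\ge\frac{2-o(1)}d\|A\|^2.\tag{18}$$

**Row means in the body.** Let $\bar A$ be the mean of the $\tilde A_i$. Since $\operatorname{tr}T=0$,

$$\sum_jQ^0_{ij}\tilde\xi_{ij}=\langle\bar A,u_i\rangle+\frac\vartheta{M\alpha}\langle T,U_i\rangle.$$

The squares of the first terms sum to at most $\|A\|^2/d$. The squares of the second terms sum to at most $4\|T\|_F^2/(M\alpha)^2\le4\|A\|^2/M$. By (13), (16), (17) and Cauchy–Schwarz,

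$$\sum_i\Big(\sum_jQ_{ij}\xi_{ij}\Big)^2\le\frac{1+o(1)}d\|A\|^2.\tag{19}$$

**Confinement of the poles.** Let $J=\sum_i\sum_\pm Q_{i\pm}\xi_{i\pm}^2$. Each body row gives the poles total weight $o(1)$. The squares of their contributions to the row means therefore sum to $o(1)J$. Using $(s+t)^2\le\frac32s^2+3t^2$ with (18) and (19),

$$V_X(A)\ge\frac{1/2-o(1)}d\|A\|^2+(1-o(1))J.$$

We have $\xi_{i+}^2\ge(1-1/\ell)\langle A_+,x_i\rangle^2-\ell|A_i|^2$. Because $A_+\perp p$, property 3 of Lemma A.3 gives

$$\sum_{\sigma_i=1}\langle A_+,x_i\rangle^2=(1+o(1))\frac{M_+}d|A_+|^2.$$

The same holds at the other pole. As $w\ell=o(1/d)$, we obtain

$$V_X(A)\ge\frac1d\Big((\tfrac12-o(1))\|A\|^2+(1-o(1))\,n_0\sum_\pm|A_\pm|^2\Big).$$

Multiply by $\beta$, add (15), and use $\theta<\gamma$. □

#### A.5.4 Exchanging the Poles

Put $\varphi(s)=S(X(\sin s))$ and $\sin s_0=\zeta_0$. This path moves $2M_+$ points at unit speed along great circles. Its velocity satisfies the hypothesis of Lemma A.5, because $\sum_i\sigma_iu_i$ is parallel to $p$. Thus $\varphi''\ge2cM_+\beta/d$ whenever $|\sin s-\zeta_0|\le\delta$.

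At $s_0$, the normalizers $Z_i$ agree up to a factor $1+O(w)$, and $\sum_{j\ne i}e^{\beta u_{ij}}u_j$ is parallel to $u_i$. The pole weights $W_{i\pm}$ are $O(w)$. Hence $|G_i|=O(w)$ and $|\varphi'(s_0)|=O(wM_+)$. It follows that $\varphi'$ vanishes within distance

$$O(wd/\beta)=d^{\theta-3/2+o(1)}=o(\delta)$$

of $s_0$. By Lemma A.4, the corresponding $X$ is a critical point of $S$.

Let $Y$ be $X$ with the two poles exchanged. Every pair is aligned or antipodal, so $(X,Y)$ is a critical point of $F$.

Index tangent vectors $A$ and $B$ by their positions in the common point set. Write $A=RX+A^\circ$ and $B=R'X+B^\circ$, where $RX$ applies $R$ to every point, and the skew matrices $R,R'$ are least-squares fits on the body. Then $A^\circ$ and $B^\circ$ satisfy the hypothesis of Lemma A.5. Rotations lie in the kernel of $H_X$, since $X$ is critical. So (4) equals

$$H_X(A^\circ)+H_X(B^\circ)+2\kappa\|A-B\|^2-2\kappa\sum_\pm|A_\pm+B_\mp|^2.$$

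Since $\sum_iu_iu_i^T=2KI$ and $\delta\sqrt M=o(\sqrt K)$, we have $\sum_ix_ix_i^T\succeq KI$. Orthogonality of the least-squares residuals then gives $\|A-B\|^2\ge K\|R-R'\|_F^2$. Also,

$$\sum_\pm|A_\pm+B_\mp|^2\le6\|R-R'\|_F^2+3\sum_\pm\big(|A^\circ_\pm|^2+|B^\circ_\pm|^2\big).$$

Both $K$ and $n_0\beta/d=d^{\theta-1/2+o(1)}$ tend to infinity. By Lemma A.5, for large $d$ the Hessian is positive unless $A^\circ=B^\circ=0$ and $R=R'$. □

### A.6 Proof of Theorem 3.7

Let $L=\lceil2/\eta\rceil$, $m=d-1$ and $a=(L+1)m$. Fix a unit vector $p$, and let $v$ run over an orthonormal basis of $p^\perp$ and its negatives. For $0\le s\le1/\beta$ and $\rho=\sqrt{1-s^2}$, take the following pairs.

| Pair $(x,y)$ | Number |
|---|---|
| $(p,p)$ | $a$ |
| $(-p,-p)$ | $a$ |
| $(p,-p)$ | $2Lm$ |
| $(\rho v-sp,\ \rho v+sp)$, the *ring* | $2m$, one for each $v$ |

There are $N=4a$ pairs, and $|g|=(L-s)/(L+1)\ge1-\eta$. The margins in the first three rows are $0$, $0$ and $-2$, and every margin is at most $2$. The average margin is therefore at most $-(L-1)/(L+1)\le-1+\eta$.

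It suffices to find a nondegenerate local minimum in this family whenever $\beta\ge C_0N$, for a large constant $C_0=C_0(L,\kappa)$. Below, the positive constants $c$ and $C$ depend only on $L$ and $\kappa$, and $\|A\|$ includes all points.

**Stationarity.** Reflection in $p^\perp$ maps $X$ to $Y$ as multisets, so $S(X)=S(Y)$. By this symmetry and the signed permutations of the basis, the gradient of $F$ is a multiple of the velocity of the family. A ring point has normalizer

$$Z(s)=(a+2Lm)e^{-\beta s}+ae^{\beta s}+(2m-2)e^{\beta s^2}+e^{\beta(2s^2-1)}.$$

Each point at a pole coincides with other points, so its row gives the ring total weight $O(me^{-\beta})$. Therefore

$$\frac1{4m}\frac{dF}{ds}=\frac{Z'(s)}{\beta Z(s)}+4\kappa s+O(Ne^{-\beta}).$$

The first term on the right is at most $-1/4$ at $s=0$. At $s=1/\beta$ it is at least $1/(4e)$, since $a+2Lm\le3a$ and $Z\le eN$. Hence some $s\in(0,1/\beta)$ gives a critical point. Fix this $s$.

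**Stiffness.** Suppose that $A$ is orthogonal to the rotations of $X$, which means that $T=\sum_iA_ix_i^T$ is symmetric. We show that

$$V_X(A)\ge c\|A\|^2/N.\tag{20}$$

Since $\sum_jx_jx_j^T\succeq I$,

$$\sum_{i,j}\xi_{ij}^2=2\sum_{i,j}\langle A_i,x_j\rangle^2+2\operatorname{tr}(T^2)\ge2\|A\|^2.$$

Here $\xi_{ij}=0$ if $i=j$ or both points are at poles. For opposite ring points $i$ and $\bar\imath$, we have $|\xi_{i\bar\imath}|\le2s(|A_i|+|A_{\bar\imath}|)$. Let $\sum^*$ run over ring points $i$ and all $j\ne i,\bar\imath$. Then $\sum^*\xi_{ij}^2\ge\|A\|^2/2$.

Let $\mu_i=\sum_jQ_{ij}\xi_{ij}$ and $\mathcal E=\sum^*(\xi_{ij}-\mu_i)^2$. Every pair in $\sum^*$ has $Q_{ij}\ge e^{-2}/N$, so $V_X(A)\ge e^{-2}\mathcal E/N$.

Join ring points that are not opposite. The resulting graph has Laplacian spectral gap $2m-2\ge m$. Let $\bar\mu$ be the mean of the $\mu_i$ over the ring. Because $\xi_{ij}=\xi_{ji}$,

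$$m\sum_{i\in\text{ring}}(\mu_i-\bar\mu)^2\le\sum_{\text{edges }ij}(\mu_i-\mu_j)^2\le2\mathcal E.$$

The neighbors of each ring point sum to $-(2m-2)sp$. The average of $\xi_{ij}$ over the edges is therefore $O(s\|A\|/\sqrt m)$, and it differs from $\bar\mu$ by $O(\sqrt{\mathcal E}/m)$. Thus

$$\tfrac12\|A\|^2\le2\mathcal E+2N\sum_{i\in\text{ring}}\mu_i^2\le C\big(\mathcal E+Ns^2\|A\|^2\big).$$

As $Ns^2\le C_0^{-2}$, this proves (20). The same bound holds for $Y$.

**Stability.** Subtract a simultaneous rotation so that $B$ is orthogonal to the rotations of $Y$. Write $A=RX+A^\circ$, with $A^\circ$ orthogonal to the rotations of $X$. Note that $V_X(A)=V_X(A^\circ)$. We have

$$\sum_ix_iy_i^T=2\rho^2\big(I+(m-1)pp^T\big)\succeq c\sum_ix_ix_i^T.$$

Rotating $X$ alone leaves $S(X)$ unchanged, so the Hessian at $(RX,0)$ equals

$$2\kappa\sum_i\langle Rx_i,Ry_i\rangle\ge c\|RX\|^2.$$

All entries of $Q$ and $Q'$ are $O(1/N)$. Hence the quadratic form (4) without its variance terms has operator norm at most $C$. Put $\Delta^2=\|A^\circ\|^2+\|B\|^2$. By (20), the Hessian is at least

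$$c\|RX\|^2-C\|RX\|\Delta+\Big(\frac{c\beta}N-C\Big)\Delta^2.$$

For large $C_0$ this is positive unless $RX=0$ and $\Delta=0$. The critical point is therefore a nondegenerate local minimum. □
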